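# How Much Inequity Does Simplicity Create? Tight Bounds for Simple, Graded, and Group-Agnostic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple screening rule gives the same score to applicants of different merit. Kleinberg and Mullainathan proved that when one group is disadvantaged, every such rule can be strictly improved in both efficiency and equity. Their theorem gives no bound on the size of the improvement, and guarantees strictness only at some admission rate. We strengthen it in two ways.

First, the equity that can be recovered at no cost in efficiency is at least proportional to the rule's mean squared error. The coefficient depends only on the strength $\beta$ of the disadvantage and the overlap $\eta$ of the groups. Its optimal order is $\min(\eta,\beta)$ for simple rules, $\eta\beta$ for the wider class of graded rules, and $\beta$ for rules that score the groups separately.

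Second, if the rule ignores group membership, then one replacement is strictly better in both respects at *every* rate where the rule loses efficiency. It recovers a fixed fraction of that loss, and we determine exactly which pairs of efficiency and equity guarantees are possible. The construction needs no disadvantage or genericity assumption. It extends to any number of groups and to linear scores.

## 1 Introduction

Decisions about admission, hiring, and lending are often made with a short scoring rule, such as a shallow decision tree or a table indexed by a few variables. Such rules are easy to explain and audit, and their users expect to give up some accuracy in return.

Kleinberg and Mullainathan [7] showed that they give up equity as well. In their model, a rule divides applicants into cells and admits the cells in order of average productivity. *Efficiency* measures the productivity of those admitted, and *equity* measures how many of them come from a disadvantaged group. Under a disadvantage condition and a genericity assumption, every simple rule has a competitor that is at least as good on both measures at all admission rates, and strictly better on both at some rate.

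The competitor is built by moving a sufficiently small amount of population into a new cell. Two questions therefore remain for an institution that uses a simple rule. Is the available improvement large enough to matter? And does it occur at the admission rate that the institution uses?

**The present work: The size of the improvement.** Suppose that each group makes up at least a fraction $\eta$ of the applicants with any given features. Suppose also that the disadvantaged group's share falls with slope at least $\beta$ as productivity rises. We show that, with no loss on either measure at any rate, admissions from the disadvantaged group can be raised at some rate by $c$ times the rule's mean squared error. The table gives $c$ for three classes of rules defined in [7]. The last column holds for all $\eta,\beta\le 1/4$.

| Class of rules | $c$ that we achieve | No theorem can exceed |
|---|---|---|
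| separable | $\beta$ | $7\beta$ |
| simple | $\eta\beta/(\eta+\beta)\ \ge\ \frac12\min(\eta,\beta)$ | $\min(2\eta,7\beta)$ |
| graded | $\eta\beta/25$ | $4\eta\beta$ |

These bounds do not depend on the number of features, the number of cells, or the gaps between scores. They need no genericity assumption. Under that assumption, efficiency can be made to rise strictly at the same rate, so the theorem of [7] follows in its most general form.

**The present work: Improvement at every rate.** For rules that do not consult group membership, we bound both gains at all rates at once, with exact constants. Suppose, for example, that the disadvantaged group makes up between 15% and 45% of the applicants with each feature vector. Then a single replacement rule recovers 70% of the lost efficiency at every rate without changing the number admitted from either group. Another recovers 55%, and at every rate gives the disadvantaged group extra seats numbering at least 15% of those that were misallocated. Neither guarantee can be raised.

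**Scope of results.** Like the improving rules of [7], ours may randomize and may use group membership. Tightness refers to the worst case over instances with the given parameters. The restriction in the second result is needed: for simple rules that consult group membership, we show that the available gain in efficiency can be arbitrarily small.

## 2 An Informal Overview of the Argument

The obstacle to a large improvement is that scores must be truthful. A cell is ranked by the average productivity of its members. Moving many applicants changes these averages and can reorder the cells, which may cancel the gain in equity. We avoid this by fixing the scores of the new rule first and then finding applicants to fill its cells.

For the first result we keep the old scores. We trade a set of admitted applicants for a rejected set of the same size and the same average productivity, choosing the latter to contain more members of the disadvantaged group. An identity shows that disadvantage and prediction error together must have one of two effects. Either advantaged applicants outscore disadvantaged applicants with identical features, or mixed cells contain widely dispersed productivities. Each effect supplies a large trade.

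For the second result, the new score at each position is a weighted average of the old score and the productivity found at that position in the ideal ranking. These scores are automatically in decreasing order. A separating-hyperplane argument shows that they can be realized with the desired number of applicants from each group at each position.

## 3 A Model for Measuring the Cost of Simplicity

The model is that of [7], with parameters attached to its assumptions.

### 3.1 Applicants, Overlap, and Disadvantage

Each applicant has a feature vector $x$ from a finite set $X$, and belongs to an advantaged group $A$ or a disadvantaged group $D$. A pair $(x,\gamma)$ with $\gamma\in\{A,D\}$ is a *row*. Rows have measures $\mu(x,\gamma)>0$ that sum to 1. We write
$$\mu(x)=\mu(x,A)+\mu(x,D),\qquad \sigma(x)=\mu(x,D)/\mu(x).$$
Productivity is a function $f(x)$ of the feature vector alone, rescaled to lie in $[0,1]$. Our two parameters $\eta,\beta>0$ enter through the following conditions.

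**(3.1)** (Overlap.) *For all $x$, we have $\eta\le\sigma(x)\le1-\eta$.*

**(3.2)** (Disadvantage.) *If $f(x)>f(x')$, then $\sigma(x')-\sigma(x)\ge\beta\,(f(x)-f(x'))$.*

Since $X$ is finite, (3.1) always holds for some $\eta>0$. The likelihood-ratio condition of [7] says precisely that (3.2) holds for some $\beta>0$.

### 3.2 Rankings and Approximators

A *portion* is a non-negative vector indexed by rows. Its *measure* is the sum of its entries. The *value* $\theta(P)$ of a non-zero portion $P$ is its average productivity, and its *$D$-share* is the fraction of its measure in group $D$.

A *ranking* $g$ is a finite sequence of non-zero portions, called *cells*, that sum to $\mu$. The cells occupy consecutive intervals of $[0,1]$, with lengths equal to their measures. The endpoints of these intervals are the *breakpoints*. At admission rate $r$, the ranking admits the cells to the left of $r$ and a proportional part of the cell containing $r$.

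Let $V_g(r)$ be the total productivity admitted, and $W_g(r)$ the measure admitted from $D$. The efficiency and equity of [7] are $V_g(r)/r$ and $W_g(r)/r$. Thus a gain in our totals gives at least as large a gain in those averages.

A ranking is an *approximator* if its cell values are weakly decreasing, or equivalently if $V_g$ is concave. We say that $h$ *weakly improves* $g$ if $V_h\ge V_g$ and $W_h\ge W_g$ at all rates. It *strictly improves* $g$ if, in addition, both inequalities are strict at a common rate.

We use two operations. *Cutting* $g$ at $r$ divides a cell proportionally so that $r$ becomes a breakpoint; this does not change who is admitted. The *mixture* $(1-t)g+th$ is formed by cutting each ranking at the other's breakpoints and combining them cell by cell. The functions $V$ and $W$ are linear under mixing, so a mixture of approximators is an approximator.

A ranking is *discrete* if each row lies wholly in one cell. In that case $g(x,\gamma)$ denotes the value of the cell containing $(x,\gamma)$, and we define
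$$\operatorname{err}(g)=\sum_{x,\gamma}\mu(x,\gamma)\,\bigl(f(x)-g(x,\gamma)\bigr)^2 .$$
For a cell $C$, let $C^A$ and $C^D$ be the sets of feature vectors of its $A$-rows and its $D$-rows. The cell is *pure* if one of these sets is empty, and *agnostic* if they are equal. It is *trivial* if $f$ is constant on it.

**(3.3)** *A discrete approximator with a non-trivial cell is* graded *if every cell has $C^A\subseteq C^D$ or $C^D\subseteq C^A$. A graded approximator is* separable *if its non-trivial cells are pure. It is* simple *if $X=\{0,1\}^k$ and every cell is a subcube of $\{0,1\}^k\times\{A,D\}$.*

Decision trees and variable selection both produce subcubes. The only property of a subcube that we need is that it is pure or agnostic.

Finally, call an approximator *untied* if no non-trivial cell has the same value as another cell. The genericity assumption of [7] forbids accidental equalities between averages of $f$ over sets of rows. It implies that every discrete approximator is untied.

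### 3.3 Main Results

Our starting point is the following theorem.

**(3.4)** (Kleinberg and Mullainathan [7].) *Under the disadvantage and genericity assumptions, every graded approximator is strictly improved by some approximator.*

**First Result: Lost Equity Is at Least Proportional to Error.**

**(3.5)** *Assume (3.1) and (3.2). Let $g$ be a graded approximator, and let $c=\eta\beta/25$. If $g$ is simple, we may instead take $c=\eta\beta/(\eta+\beta)$. If $g$ is separable, we may take $c=\beta$.*

*(i) There is an approximator $h$ that weakly improves $g$, has $V_h=V_g$, and at some rate $r^*$ satisfies*
$$W_h(r^*)-W_g(r^*)\ \ge\ c\cdot\operatorname{err}(g).$$

*(ii) If $g$ is untied, then for every $\varepsilon\in(0,1)$ there is an approximator $h$ that weakly improves $g$ and at some rate $r^*$ satisfies*
$$V_h(r^*)>V_g(r^*),\qquad W_h(r^*)-W_g(r^*)\ \ge\ (1-\varepsilon)\,c\cdot\operatorname{err}(g).$$

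*In both parts, $h$ has at most one more cell than $g$.*

Graded approximators have positive error, so part (ii) contains (3.4). Each of the three coefficients is optimal up to an absolute constant.

**(3.6)** *For all $\eta,\beta\in(0,1/4]$, the coefficient in (3.5)(i) cannot exceed $4\eta\beta$ for graded approximators, $\min(2\eta,7\beta)$ for simple ones, or $7\beta$ for separable ones. This holds even if $h$ may be any ranking that weakly improves $g$.*

**Second Result: Group-Agnostic Rules Are Improvable at Every Rate.** A ranking $g$ is *group-agnostic* if at each rate $r$ it admits the same fraction $p(x,r)$ of every row with feature vector $x$. Let $g^\circ$ be a group-agnostic approximator with one cell per feature vector, and let $p^\circ(x,r)$ be its admitted fractions. It maximizes $V$ at every rate. Define
$$L_g(r)=V_{g^\circ}(r)-V_g(r),\qquad M_g(r)=\sum_x\mu(x)\bigl(p^\circ(x,r)-p(x,r)\bigr)_+ .$$
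Here $L_g$ is the lost productivity and $M_g$ is the measure of seats misallocated relative to $g^\circ$. Since $0\le f\le1$, we have $M_g\ge L_g$. Also let
$$\eta_D=\min_x\sigma(x),\qquad \eta_A=\min_x\,(1-\sigma(x)),\qquad \omega=\eta_A+\eta_D .$$

**(3.7)** *Let $g$ be any group-agnostic ranking, and let $0\le\tau\le\min(\eta_A,\eta_D)$. There is a ranking $h$ such that, for all $r$,*
$$V_h(r)=V_g(r)+(\omega-\tau)\,L_g(r),\qquad W_h(r)\ge W_g(r)+\tau\,M_g(r).$$
*If $g$ is an approximator, then so is $h$.*

For $\tau>0$, both gains are positive wherever $L_g(r)>0$. At every other rate, no ranking has higher efficiency than $g$. The constants are also best possible.

**(3.8)** *Fix $\eta_A,\eta_D>0$ with $\omega<1$, and let $\lambda,\tau\ge0$. Suppose that, in every instance with these minimum shares that satisfies the disadvantage condition, every simple group-agnostic approximator $g$ admits a ranking $h$ with $V_h\ge V_g+\lambda L_g$ and $W_h\ge W_g+\tau M_g$. Then $\tau\le\min(\eta_A,\eta_D)$ and $\lambda\le\omega-\tau$.*

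### 3.4 A Formulation for Many Groups

Now let there be groups $j=1,\dots,N$, with group $j$ forming a share $\sigma_j(x)$ of feature vector $x$. Let $W^j_g(r)$ be the measure admitted from group $j$, and set
$$\eta_j=\min_x\sigma_j(x),\qquad \omega=\min_{x,x'}\sum_j\min\bigl(\sigma_j(x),\sigma_j(x')\bigr).$$
This $\omega$ is Dobrushin's ergodic coefficient [2] of the matrix of shares. For two groups it equals $\eta_A+\eta_D$.

**(3.9)** *Let $g$ be a group-agnostic ranking with $d$ cells. Let $e_1,\dots,e_N$ satisfy $\sum_je_j=0$ and $|e_j|\le\eta_j$, and put $\tau=\frac12\sum_j|e_j|$. There are a ranking $h$ with fewer than $d+|X|$ cells and a function $\overline M\ge M_g$ such that*
$$V_h=V_g+(\omega-\tau)L_g,\qquad W^j_h=W^j_g+e_j\overline M\quad\text{for all } j.$$
*If $g$ is an approximator, then so is $h$.*

Thus several disadvantaged groups can all gain at once. Taking $e_D=\tau$ and $e_A=-\tau$ gives (3.7). For two groups and discrete $g$, the improving rules in (3.5) and (3.7) have at most $2|X|$ cells, which is within the limit allowed in [7].

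## 4 Examples and Matching Upper Bounds

Three examples prove (3.6) and (3.8). In each, $f$ takes only the values 0 and 1. Every ranking $h$ then satisfies
$$V_h(r)+W_h(r)=r+(\text{admitted measure in $D$ with } f=1)-(\text{admitted measure in $A$ with } f=0).\tag{1}$$

### 4.1 A Single Cell

Let $X=\{0,1\}$, $f(x)=x$, and $\mu(1)=u$. Set $\sigma(1)=\eta_D$ and $\sigma(0)=1-\eta_A$, so that (3.2) holds with $\beta=1-\omega$. Let $g$ put everyone in one cell. Group $D$ has total measure $\bar\sigma=u\eta_D+(1-u)(1-\eta_A)$.

*Proof of (3.8).* At rate $u$ we have $L_g=M_g=u(1-u)$. By (1), the gains of any $h$ in $V$ and $W$ at this rate sum to at most
$$u+u\eta_D-u(u+\bar\sigma)=\omega\,u(1-u).$$
Hence $\lambda+\tau\le\omega$.

Next, $W_g(u)=u\bar\sigma$ and $W_h(u)\le\min(u,\bar\sigma)$. This gives $\tau\le(1-\bar\sigma)/(1-u)$ and $\tau\le\bar\sigma/u$. The first bound tends to $\eta_A$ as $u\to0$, and the second tends to $\eta_D$ as $u\to1$. ∎

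For the rest of the section, fix $\eta,\beta\in(0,1/4]$. With $u=1/2$ and $\eta_A=\eta_D=\eta$, the example satisfies (3.1) and (3.2). It has $\operatorname{err}(g)=1/4$ and $V_g(r)+W_g(r)=r$. By (1), a weak improvement raises $W$ by at most $\eta/2=2\eta\operatorname{err}(g)$ at any rate.

### 4.2 A Separable Decision Tree

Let $X=\{0,1\}^2$, and let $f$ be the first coordinate. Set $\sigma=(1-\beta)/2$ where $f=1$, and $\sigma=(1+\beta)/2$ where $f=0$. The following measures of the $A$-rows then determine $\mu$.

| $x$ | $11$ | $10$ | $00$ | $01$ |
|---|---|---|---|---|
| $\mu(x,A)$ | $\beta$ | $\dfrac{1-3\beta}{4}$ | $\dfrac{(1-3\beta)(1+\beta)}{4(1-\beta)}$ | $\dfrac{\beta^2}{1-\beta}$ |

Each group and each productivity level has measure $1/2$. Let $g$ have the cells
$$C_1=\{(11,A)\},\quad C_2=\text{all of }D,\quad C_3=\{(10,A),(00,A)\},\quad C_4=\{(01,A)\}.$$
Their values are $1,\frac{1-\beta}2,\frac{1-\beta}2,0$. This approximator is simple and separable, and
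$$\operatorname{err}(g)=(1-2\beta)(1+\beta)/4>1/7 .$$
Every ranking has $W(r)\le\min(r,1/2)$, while $W_g(r)\ge\min(r,1/2)-\beta$. So $W$ can rise by at most $\beta<7\beta\operatorname{err}(g)$.

### 4.3 A Graded Approximator

Put $u=(1-2\beta)/4$, and take four feature vectors as follows.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $f$ | $1$ | $1$ | $0$ | $0$ |
| $\sigma$ | $\eta$ | $\frac12$ | $\frac12+\beta$ | $\frac12+\beta$ |
| $\mu(x,D)$ | $\eta\beta$ | $u$ | $u$ | $\beta$ |

Then $\mu(x_1)=\beta$ and $\mu(x_2,A)=\mu(x_3,A)+\mu(x_4,A)=u$. Let $g$ have the cells
$$C_1=\{(x_2,D),(x_3,D)\},\quad C_2=\{(x_1,A),(x_1,D),(x_4,D)\},\quad C_3=\{(x_2,A),(x_3,A),(x_4,A)\}.$$
It is graded, each cell has value $1/2$, and $\operatorname{err}(g)=1/4$.

On the intervals of $C_1$ and $C_3$, the function $W_g$ is already as large as possible. On the interval of $C_2$, equation (1) gives $V_g+W_g\ge r+u$, whereas every ranking has $V_h+W_h\le r+u+\eta\beta$. A weak improvement therefore raises $W$ by at most $\eta\beta=4\eta\beta\operatorname{err}(g)$.

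Together, the three examples prove (3.6). ∎

## 5 Proof of First Result: Lost Equity Is at Least Proportional to Error

Throughout this section, $g$ is graded and (3.1) holds.

### 5.1 Trades That Preserve Scores

Cut $g$ at a rate $r$. A *trade across $r$* exchanges a portion $P$ of a cell before $r$ with a portion $Q$ of a cell after $r$. We require that $P$ and $Q$ have equal measure and equal value, and that $Q$ contain at least as much of group $D$ as $P$ does. The difference in their $D$-measures is the *gain* of the trade. Several trades may be made together if the portions removed from each cell sum to at most that cell.

Trades preserve the measure and value of every cell. They weakly raise $W$ at all rates, and raise $W(r)$ by their total gain.

We will trade only at two kinds of rate. Call $r$ *usable* if

- (a) it lies in the closed interval of a non-trivial cell, or
- (b) it is a breakpoint between cells of different values, and for some $x$ the row $(x,A)$ comes before $r$ while $(x,D)$ comes after it.

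A number $G>0$ is *attainable* if some family of trades across one usable rate has total gain at least $G$. Numbers $G\le0$ count as attainable by convention.

**(5.1)** *If $G>0$ is attainable, then the conclusions of (3.5) hold with $G$ in place of $c\cdot\operatorname{err}(g)$.*

*Proof.* Making the trades across the usable rate $r$ gives an approximator $h$ as required in part (i).

For part (ii), let $g$ be untied. We find rates $r'$ arbitrarily close to $r$, and for each an approximator $g'$ that weakly improves $g$ and has $V_{g'}(r')>V_g(r')$. This step uses small perturbations in the manner of [7].

**Case 1:** *$r$ lies in the closed interval of a non-trivial cell $C$.* Choose $r'$ in the interior of this interval, taking $r'=r$ if possible, and cut at $r'$. One of $C^A,C^D$ contains all feature vectors of $C$, so $C$ has two rows from the same group with different productivities. Swap a small measure of the less productive row in the first part of $C$ with an equal measure of the more productive row in the second part.

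The cells stay sorted because $g$ is untied. The function $W$ is unchanged. The function $V$ rises in the interior of the interval and is unchanged elsewhere.

**Case 2:** *Otherwise.* Then (b) holds for some $x$. The cells $C$ and $C'$ immediately before and after $r$ are trivial, and $\theta(C)>\theta(C')$.

Suppose first that $f(x)>\theta(C')$. The cell containing $(x,D)$ has value below $f(x)$, so it is non-trivial and comes after $C'$. Swap a small measure of $(x,D)$ with an equal measure from $C'$. This raises the value of $C'$, whose predecessor has strictly larger value. It lowers the value of a non-trivial cell, which is tied with no other. So the cells stay sorted. Neither $V$ nor $W$ falls anywhere, and $V$ rises at all rates just above $r$.

Otherwise $f(x)<\theta(C)$. The cell containing $(x,A)$ is then non-trivial and comes before $C$. Swap a small measure of $(x,A)$ with an equal measure from $C$. By the symmetric argument the cells stay sorted, neither function falls, and $V$ rises at all rates just below $r$.

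In either case, consider $h'=(1-t)h+tg'$ for $0<t<1$. It is an approximator that weakly improves $g$, and it satisfies
$$V_{h'}(r')>V_g(r'),\qquad W_{h'}(r')-W_g(r')\ge(1-t)\bigl(W_h(r')-W_g(r')\bigr).$$
By continuity, the right side is at least $(1-\varepsilon)G$ when $t$ is small and $r'$ is close to $r$. If $r$ is not a breakpoint of $g$, then $r'=r$. Hence $h'$ has at most one new breakpoint. ∎

### 5.2 A Quantitative Consequence of Disadvantage

For $Y\subseteq X$, let $E_Y[\cdot]$ denote the $\mu$-weighted sum over rows with feature vector in $Y$, and let $\mathbf 1_D$ be the indicator of group $D$. Define
$$T_Y=\sum_{x\in Y}\mu(x)\sigma(x)(1-\sigma(x))\,\bigl(g(x,A)-g(x,D)\bigr).$$
This measures how far $A$-applicants outscore $D$-applicants with the same features. The equality below is a form of the accounting identity of Elzayn and Goldin [4], with the feature vector as the conditioning variable.

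**(5.2)** *For every $Y\subseteq X$,*
$$E_Y[\sigma\,(g-f)]=T_Y+E_Y[\mathbf 1_D\,(g-f)].$$
*If (3.2) holds and the rows over $Y$ form a union of cells, this quantity is at least $\beta\,E_Y[(f-g)^2]$.*

*Proof.* Put $w_x=\mu(x)\sigma(x)(1-\sigma(x))$. In $E_Y[(\sigma-\mathbf 1_D)(g-f)]$, the row $(x,A)$ contributes $w_x(g(x,A)-f(x))$, and the row $(x,D)$ contributes $-w_x(g(x,D)-f(x))$. The total is $T_Y$, which proves the equality.

Now let $x,x'$ be the feature vectors of two independent random members of a cell $C$. The average of $\sigma(g-f)$ over $C$ is
$$-\operatorname{Cov}_C(\sigma,f)=\tfrac12\,\mathbb E\bigl[(\sigma(x')-\sigma(x))(f(x)-f(x'))\bigr]\ \ge\ \beta\operatorname{Var}_C(f).$$
Multiply by the measure of $C$ and sum over the cells. ∎

**(5.3)** *The number $T_X$ is attainable.*

*Proof.* Assume $T_X>0$. For $z\in[0,1]$, let $X_z=\{x: g(x,D)\le z<g(x,A)\}$. Then
$$\int_0^1\sum_{x\in X_z}w_x\,dz=\sum_xw_x\bigl(g(x,A)-g(x,D)\bigr)_+\ \ge\ T_X .$$
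Choose $z$ with $\sum_{x\in X_z}w_x\ge T_X$. The breakpoint following the cells of value greater than $z$ is usable by (b). For each $x\in X_z$, trade measure $w_x$ of row $(x,A)$ for measure $w_x$ of row $(x,D)$. This is possible because each of these rows has measure at least $w_x$. ∎

### 5.3 Trades Between Mixed Cells

It remains to handle the term $E_Y[\mathbf 1_D(g-f)]$, which comes from mixed cells. We do so by assembling portions of one common value in many different cells.

**(5.4)** *Fix $z$ and $\delta>0$. Suppose each cell $C$ has portions $P_C\le C$ and $Q_C\le C$ of a common measure $m_C$, where $m_C=0$ if $C$ is trivial. Suppose that all of these portions that are non-zero have value $z$. Suppose also that the $D$-share of every non-zero $Q_{C'}$ exceeds that of every non-zero $P_C$ by at least $\delta$. Then $\frac\delta2\sum_Cm_C$ is attainable.*

*Proof.* Let $m=\sum_Cm_C$, and assume $m>0$. When a cell is cut, divide its two portions in the same ratio. As $r$ grows, the measure of the $P$-portions before $r$ rises continuously from 0 to $m$. Take the least $r$ at which it equals $m/2$. This rate lies in the closed interval of a cell with $m_C>0$, so it is usable by (a).

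The $Q$-portions after $r$ also have total measure $m/2$. Subdivide the two collections proportionally into pairs of equal measure, and trade each pair. The total gain is at least $\delta m/2$. ∎

**(5.5)** *Let $Y$ be the set of feature vectors in agnostic cells. Then $\eta\,E_Y[(f-g)^2]$ is attainable.*

*Proof.* Consider an agnostic cell $C$ with feature set $S$ and value $\theta$. For $z\in[0,1]$, let $S_z$ consist of those $x\in S$ for which $z$ lies strictly between $\theta$ and $f(x)$.

If $S_z$ is non-empty, the averages of $f$ over $S_z$ and over $S$ lie on opposite sides of $z$. So we can add a suitable fraction of $S\setminus S_z$ to $S_z$ and reach average exactly $z$. This gives weights $0\le\nu(x)\le\mu(x)$ on $S$ with total at least $\mu(S_z)$. Let $P_C$ put measure $\eta\nu(x)$ on each row $(x,A)$, and let $Q_C$ put the same measure on each row $(x,D)$. Both fit in $C$ by (3.1). In all other cases, set $m_C=0$.

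By (5.4) with $\delta=1$, the number $\frac\eta2\sum_C\mu(S_z)$ is attainable for every $z$. Its integral over $z$ is $\frac\eta2E_Y[|f-g|]$. Finally, $f-g$ averages to zero on each cell, so
$$E_Y[(f-g)^2]=E_Y\bigl[(f-g)(f-\tfrac12)\bigr]\le\tfrac12E_Y[|f-g|].$$
Some $z$ therefore gives the claimed gain. ∎

For general graded cells, let $\mathcal C_1$ be the set of cells with $C^A\subseteq C^D$. Let $\mathcal C_2$ be the set of remaining cells, which have $C^D\subseteq C^A$. Define
$$K_1=\sum_{C\in\mathcal C_1}\sum_{x\in C^A}\mu(x,A)\,|f(x)-\theta(C)|,\qquad K_2=\sum_{C\in\mathcal C_2}\sum_{x\in C^D}\mu(x,D)\,|f(x)-\theta(C)|.$$

**(5.6)** *Both $\eta K_1/12$ and $\eta K_2/12$ are attainable.*

*Proof.* Let $C\in\mathcal C_1$ have value $\theta$ and measure $\mu(C)$, and let $C(x)$ be the measure of feature vector $x$ in $C$. Whenever $C(x)>0$, the row $(x,D)$ lies in $C$ and has measure at least $\eta C(x)$.

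Let $R$ be the portion that puts measure $C(x)/\mu(C)$ on each row $(x,D)$. It has measure 1 and value $\theta$, and lies entirely in group $D$. Write $[x,\gamma]$ for the portion with measure 1 on the row $(x,\gamma)$.

Given $z$, call $x\in C^A$ *active* if $f(x)\ne\theta$ and $z=t_xf(x)+(1-t_x)\theta$ for some $t_x\in[\frac12,1]$. Put $\alpha_x=\frac23\eta\,\mu(x,A)$, and define
$$P_C=\sum_{x\text{ active}}\alpha_x\bigl(t_x[x,A]+(1-t_x)R\bigr),\qquad Q_C=\sum_{x\text{ active}}\alpha_x\bigl(t_x[x,D]+(1-t_x)R\bigr).$$
Both portions have measure $m_C=\sum_{x\text{ active}}\alpha_x\le\frac23\eta\,\mu(C)$, and both have value $z$ if they are non-zero.

Each portion fits in $C$. It uses at most $\alpha_x\le\mu(x,A)$ of the row $(x,A)$. Of the row $(x,D)$ it uses at most
$$\tfrac23\eta\,C(x)+\tfrac12m_C\,\frac{C(x)}{\mu(C)}\ \le\ \eta\,C(x).$$
The $D$-share of $Q_C$ is 1, and that of $P_C$ is at most $\frac12$. Set $m_C=0$ outside $\mathcal C_1$. Then (5.4) shows that $\frac14\sum_Cm_C$ is attainable.

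Each $x$ is active for $z$ in a subinterval of $[0,1]$ of length $|f(x)-\theta|/2$. Hence $\int_0^1\sum_Cm_C\,dz=\eta K_1/3$, and some $z$ gives a gain of at least $\eta K_1/12$.

For $\mathcal C_2$, build $R$ from the $A$-rows, choose active vectors from $C^D$, and put $\alpha_x=\frac23\eta\,\mu(x,D)$. The same formulas now give $P_C$ a $D$-share of 0 and $Q_C$ a $D$-share of at least $\frac12$. The estimates are identical with the groups interchanged. ∎

### 5.4 Proof

*Proof of (3.5).* By (5.1), it suffices to show that $c\cdot\operatorname{err}(g)$ is attainable. Note that a pure or trivial cell contributes zero to $E_X[\mathbf 1_D(g-f)]$.

**Separable $g$.** By (5.2), $T_X\ge\beta\operatorname{err}(g)$. Now apply (5.3).

**Simple $g$.** Let $Y$ be as in (5.5), and let $Z=X\setminus Y$. Then $T_Y=0$, and the rows over $Z$ form a union of pure cells. So (5.2) gives $T_X=T_Z\ge\beta E_Z[(f-g)^2]$. By (5.3) and (5.5), we can attain
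$$\max\bigl(\beta\,E_Z[(f-g)^2],\ \eta\,E_Y[(f-g)^2]\bigr)\ \ge\ \frac{\eta\beta}{\eta+\beta}\operatorname{err}(g).$$

**Graded $g$.** The cells in $\mathcal C_2$ contribute at most $K_2$ to $E_X[\mathbf 1_D(g-f)]$. In any cell, the weighted sum of $g-f$ over the $D$-rows equals the weighted sum of $f-g$ over the $A$-rows. So the cells in $\mathcal C_1$ contribute at most $K_1$.

Let $G=\max(T_X,\eta K_1/12,\eta K_2/12)$, which is attainable by (5.3) and (5.6). The equality in (5.2) gives
$$E_X[\sigma\,(g-f)]\ \le\ T_X+K_1+K_2\ \le\ (1+24/\eta)\,G\ \le\ 25\,G/\eta.\tag{2}$$
By the inequality in (5.2), the left side is at least $\beta\operatorname{err}(g)$. ∎

## 6 Proof of Second Result: Improvement at Every Rate

We prove the general form (3.9). Let $0=r_0<\dots<r_q=1$ be the breakpoints of $g$ and $g^\circ$ taken together, so that $q<d+|X|$. Call $[r_{i-1},r_i]$ *slot $i$*. Let $a_i(x)$ and $a_i^\circ(x)$ be the measures of feature vector $x$ that $g$ and $g^\circ$ place in this slot.

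The main step moves the productivity of every slot toward its ideal level while keeping the slot's group composition fixed.

**(6.1)** *Let $s_j(x)\ge0$ satisfy $\sum_js_j(x)=s$ for all $x$. Suppose that $\sum_j\min(s_j(x),s_j(x'))\ge\kappa\ge0$ for all $x,x'$. Let $U$ be the portion with measure $\mu(x)s_j(x)$ on each row $(x,j)$. Then $U$ can be distributed over the slots so that slot $i$ receives measure $n_{ij}$ from group $j$ and total productivity $b_i$, where*
$$n_{ij}=\sum_xa_i(x)s_j(x),\qquad b_i=\sum_x\bigl((s-\kappa)a_i(x)+\kappa a^\circ_i(x)\bigr)f(x).$$

*Proof.* We first claim that for every set $J$ of slots, some portion of $U$ has group measures $\sum_{i\in J}n_{ij}$ and productivity $\sum_{i\in J}b_i$.

Put $a=\sum_{i\in J}a_i$ and $a^\circ=\sum_{i\in J}a_i^\circ$. These vectors lie between 0 and $\mu$ and have equal sums. So there is a non-negative matrix $\pi(x,x')$ with row sums $(a-a^\circ)_+(x)$ and column sums $(a^\circ-a)_+(x')$. For each pair $x,x'$, choose numbers
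$$0\le\kappa_j(x,x')\le\min(s_j(x),s_j(x'))\qquad\text{with}\qquad\sum_j\kappa_j(x,x')=\kappa .$$

Start with measure $a(x)s_j(x)$ on each row $(x,j)$. For all $x,x',j$, replace measure $\pi(x,x')\kappa_j(x,x')$ of row $(x,j)$ by the same measure of row $(x',j)$. A row $(x,j)$ loses at most $(a-a^\circ)_+(x)s_j(x)$ and gains at most $(a^\circ-a)_+(x)s_j(x)$. Its measure therefore stays between 0 and $\mu(x)s_j(x)$. The group measures are unchanged, and productivity changes by $\kappa\sum_x(a^\circ(x)-a(x))f(x)$. This proves the claim.

To satisfy all slots at once, we use the greedy argument familiar from the theory of polymatroids [3]. Consider all distributions of $U$ with group measures $n_{ij}$. Their vectors of slot productivities form a non-empty compact convex set $\mathcal K\subseteq\mathbb R^q$. We must show that $b\in\mathcal K$.

Take any $\phi\in\mathbb R^q$, and relabel the slots so that $\phi_1\ge\dots\ge\phi_q$. Within each group, fill the slots in this order, starting with the most productive applicants. Let $y\in\mathcal K$ be the resulting vector. For each $\ell$, the first $\ell$ slots receive a most productive portion of $U$ with their combined group measures. By the claim, $\sum_{i\le\ell}(y_i-b_i)\ge0$. Equality holds for $\ell=q$, since both totals are $s\sum_x\mu(x)f(x)$. Summation by parts gives
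$$\phi\cdot(y-b)=\sum_{\ell<q}(\phi_\ell-\phi_{\ell+1})\sum_{i\le\ell}(y_i-b_i)\ \ge\ 0 .$$
So no hyperplane strictly separates $b$ from $\mathcal K$, and hence $b\in\mathcal K$. ∎

*Proof of (3.9).* We divide the population into two layers and distribute each over the slots.

The first layer has measure $|e_j|\mu(x)$ on each row $(x,j)$. By each breakpoint $r$, admit the following fraction of it:
$$\max\bigl(p(x,r),p^\circ(x,r)\bigr)\ \text{ if }e_j>0,\qquad \min\bigl(p(x,r),p^\circ(x,r)\bigr)\ \text{ if }e_j<0 .$$
These fractions increase weakly from 0 to 1, so they define a distribution over the slots.

The positive $e_j$ sum to $\tau$, and the negative ones sum to $-\tau$. So the admitted measure of $x$ in this layer is $\tau\mu(x)(p+p^\circ)$, and the admitted productivity is $\tau(V_g+V_{g^\circ})$. Moreover,
$$\sum_x\mu(x)\max(p,p^\circ)=r+M_g(r),\qquad\sum_x\mu(x)\min(p,p^\circ)=r-M_g(r).$$
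The first layer therefore admits measure $|e_j|r+e_jM_g(r)$ from group $j$.

The second layer is the rest of the population. Apply (6.1) to it with $s_j(x)=\sigma_j(x)-|e_j|$, $s=1-2\tau$, and $\kappa=\omega-2\tau$. We have $\kappa\ge0$ because $\omega\ge\sum_j\eta_j\ge2\tau$. By breakpoint $r$, this layer admits measure $W^j_g(r)-|e_j|r$ from group $j$, and productivity $(1-\omega)V_g(r)+(\omega-2\tau)V_{g^\circ}(r)$.

Let the $i$th cell of $h$ contain everything placed in slot $i$. Adding the layers shows that the first $i$ cells have measure $r_i$, and that at every breakpoint
$$V_h=(1-\omega+\tau)V_g+(\omega-\tau)V_{g^\circ},\qquad W^j_h=W^j_g+e_jM_g .$$

Every function here except $M_g$ is linear on each slot. So both equations hold at all rates once $M_g$ is replaced by its linear interpolation $\overline M$ between breakpoints. On each slot $M_g$ is convex, being a sum of positive parts of linear functions. Hence $\overline M\ge M_g$.

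Finally, $0\le\omega-\tau\le1$. If $V_g$ is concave, then $V_h$ is a convex combination of concave functions, and $h$ is an approximator. ∎

## 7 The Role of the Disadvantage and Genericity Conditions

**Disadvantage.** Kleinberg and Mullainathan ask how far their disadvantage condition can be weakened. That condition constrains every pair of feature vectors, whereas our proof needs only one inequality. Define
$$\Gamma(g)=E_X[\sigma\,(g-f)]=-\sum_C\mu(C)\operatorname{Cov}_C(\sigma,f).$$
Neither inequality (2) nor statement (5.1) used (3.2), so we have also proved the following.

**(7.1)** *Assume only (3.1). If $g$ is graded and $\Gamma(g)>0$, then (3.5) holds with $\eta\,\Gamma(g)/25$ in place of $c\cdot\operatorname{err}(g)$.*

This tolerates many violations of the pairwise condition. Suppose $\sigma$ is within distance $\zeta$, in $L^2(\mu)$, of some function satisfying (3.2). The covariance calculation in (5.2) and the Cauchy–Schwarz inequality give
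$$\Gamma(g)\ge\beta\operatorname{err}(g)-\zeta\sqrt{\operatorname{err}(g)} .$$
Every untied graded approximator with $\operatorname{err}(g)>(\zeta/\beta)^2$ is then strictly improvable.

**Genericity.** Part (ii) of (3.5) excludes ties and gives no lower bound on the gain in efficiency. Both limitations are unavoidable.

**(7.2)** *Let $\eta,\beta\in(0,1/4]$ and $\varepsilon>0$. Some instance satisfying (3.1) and (3.2) has an untied simple approximator $g$ with $\operatorname{err}(g)>1/7$, such that every approximator $h$ that weakly improves $g$ has $V_h\le V_g+\varepsilon$. If ties are allowed, this holds with $\varepsilon=0$.*

*Proof.* Start from the example of Section 4.2. For $\varepsilon>0$, shift a little measure from feature vector $10$ to feature vector $11$, keeping $\sigma$ fixed, so that $0<\theta(C_2)-\theta(C_3)\le\varepsilon$. For $\varepsilon=0$, leave the example as it is. Let $r_i$ be the breakpoint after $C_i$.

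At rate $r_2$, the approximator $g$ admits all of $D$ and otherwise only applicants of productivity 1. A weak improvement $h$ must also admit all of $D$ at this rate, so $V_h(r_2)=V_g(r_2)$.

Take a supporting line of the concave function $V_h$ at $r_2$. It also supports $V_g$ there, so its slope lies in $[\theta(C_3),\theta(C_2)]$. Hence $V_h-V_g\le\theta(C_2)-\theta(C_3)$ on $[r_1,r_3]$. Outside this interval, $V_g$ is already optimal. ∎

In this example $L_g(r_2)>0$, yet no weak improvement raises either measure at $r_2$. So (3.7) does not extend to all simple approximators.

## 8 Further Direction: Linear Approximators

Another question in [7] is whether the improvability theorem extends to linear approximations of $f$. A linear score need not sort its cells by average productivity, so the natural comparison class is the set of all rankings. The answer depends on whether group membership is one of the variables.

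If it is not, then the score defines a group-agnostic ranking and (3.7) applies. One ranking is strictly better in both respects at every rate where the score loses efficiency. The same is true of every other score computed from $x$ alone.

If group membership is a variable, the conclusion can fail.

**(8.1)** *There is an instance satisfying the disadvantage condition in which the least-squares affine fit of $f$ on the features and $\mathbf 1_D$ loses efficiency, but is not strictly improved by any ranking.*

*Proof.* Let $x=(x_1,x_2)$ be uniform on $\{-1,1\}^2$. For small $\varepsilon>0$, put
$$\ell=(2+\varepsilon)x_1+2x_2,\qquad f=\frac{4+\ell+x_1x_2}{10},\qquad\sigma=\frac{10-\ell+x_1x_2}{20}.$$
Along the sequence $(1,1),(1,-1),(-1,1),(-1,-1)$, both $\ell$ and $f$ strictly decrease, while $\sigma$ strictly increases. So the disadvantage condition holds.

The variable $Z=\mathbf 1_D-(10-\ell)/20$ is orthogonal to $1,x_1,x_2$. The least-squares fit is therefore $(4+\ell)/10+bZ$, where $b=\mathbb E[fZ]/\mathbb E[Z^2]$. Here $\mathbb E[fZ]=1/200$, and $\mathbb E[Z^2]\to23/100$ as $\varepsilon\to0$, so $b\to1/46$. Up to an additive constant, the score is
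$$\Bigl(\frac1{10}+\frac b{20}\Bigr)\ell+b\,\mathbf 1_D .$$
For small $\varepsilon$, it ranks the row $((-1,1),D)$ above the more productive row $((1,-1),A)$. Hence it loses efficiency at some rates.

At every rate, however, each admitted $D$-applicant is at least as productive as each rejected $D$-applicant. Each admitted $A$-applicant is at least as productive as every rejected applicant. Consider another admitted portion of the same measure with at least as much of $D$. Match the $D$-applicants it removes with $D$-applicants it adds, and match the $A$-applicants it removes with the remaining additions. No replacement raises productivity, so no ranking strictly improves the score. ∎

## 9 Further Related Work

The closest work is [7], from which we take the model and the three classes of approximators. Its key combinatorial lemma shows that a non-trivial separable approximator has some $x$ with $g(x,A)>g(x,D)$. Our inequality $T_X\ge\beta\operatorname{err}(g)$ is a quantitative form of that lemma. The treatment of mixed cells in [7], like our (3.7), makes no use of the disadvantage condition. We know of no earlier lower bound on the size of the improvement in this model.

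Elzayn and Goldin [4] show that, for a calibrated score, miscalibration within groups and imbalance across groups add up to a single covariance. For binary outcomes, this covariance is proportional to the mean squared error. We use their identity in (5.2). It describes the unfairness of a given score; the trades in Section 5 convert it into a second score that dominates the first at all admission rates.

Garg, Kim, and Reingold [6] show that refining a calibrated predictor improves the best attainable selection rule under a range of fairness objectives. Liang, Lu, Mu, and Okumura [8] characterize a fairness–accuracy frontier and give conditions under which excluding an input is suboptimal. Chan and Eyster [1] and Fryer, Loury, and Yuret [5] study the inefficiency of pursuing diversity with group-blind rules. Statement (3.7) can be read as an exact worst-case bound on the inefficiency of such rules, with the added requirement that one truthful score serve every admission rate.

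## 10 Conclusion

The inequity that Kleinberg and Mullainathan identified has a definite size. Every graded rule gives up equity at least in proportion to its squared error, and we have determined the order of the coefficient for separable, simple, and graded rules. For group-agnostic rules, a fixed fraction of the lost efficiency can be recovered at all rates together with a gain in equity, and the possible guarantees are known exactly.

Several questions remain. We have not determined the absolute constants in (3.5), or extended that result to more than two groups. Our overlap parameters are minima over feature vectors, so bounds in terms of average overlap would be more informative when a few feature vectors nearly reveal group membership. Finally, it would be useful to know how much can be recovered when the improving rule must itself be group-agnostic.
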